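# A Single Self-Repellent Walker Can Learn Its Target Distribution at Rate 1/t

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-repellent random walk (SRRW) samples a distribution on a graph by steering a reversible Markov chain away from nodes it has visited often. With repellence strength $\alpha$, its asymptotic variance is $O(1/\alpha)$. However, the existing theory fixes $\alpha$ and lets the time $t$ tend to infinity. It does not say when the gain appears or whether $\alpha$ may grow with the budget. This paper answers both questions. For every ergodic reversible chain, every $\alpha\ge1$ and every $t$, the root mean squared error of SRRW equals the value predicted by the central limit theorem, up to a remainder $O(1/t)$. The constant in the remainder is independent of $\alpha$ and polynomial in the size of the chain. Hence $\alpha\asymp t$ gives the optimal order $1/t$ with one counter per node. We also prove Gaussian tail bounds, which extend to the true self-avoiding walk and the greedy walk, and a $1/t^2$ mean squared error bound for token-based stochastic gradient descent.

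## 1 Introduction

Random walks on graphs underlie Markov chain Monte Carlo (MCMC) and decentralized learning, where a token carries a model from node to node. Doshi, Hu and Eun [1] proposed to improve a reversible chain $P$ with target $\mu$ by making it avoid its own past. Their self-repellent random walk moves according to

$$\Pr(X_{t+1}=j\mid\mathcal F_t)\ \propto\ P(X_t,j)\left(\frac{x_t(j)}{\mu(j)}\right)^{-\alpha},\tag{1}$$

where $x_t$ is the empirical distribution of the walk. They proved that $x_t\to\mu$, with asymptotic variance $O(1/\alpha)$.

This theory has three limitations: 1) it gives no error bound at a finite time; 2) it relies on $x_t$ staying away from the boundary of the simplex, which is assumed or enforced by restarts; 3) it does not allow $\alpha$ to depend on $t$. The last point raises a question:

> *Why do we need a guarantee that is uniform in $\alpha$?*

- The asymptotic variance always favors a larger $\alpha$, so it cannot tell us whether a large $\alpha$ is safe.
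- The kernel (1) becomes discontinuous as $\alpha\to\infty$, so arguments based on a slowly changing kernel deteriorate exactly where the promised gain is largest.
- Strong repellence can be harmful. The similar rule "move to the least visited neighbor" has superpolynomial cover time on some trees [11].

We therefore ask:

> *Does a single walker realize the $1/\alpha$ variance reduction in polynomial time, however large $\alpha$ is?*

We show that it does, until the error reaches the order $1/t$, which no empirical distribution can beat.

Our starting point is an idea of Zhang, Chen and Di [2] for mean field games. A single agent need not observe the population, because a running average of its own states estimates the population distribution, even while the same samples keep changing its kernel. They analyze this nonstationary MCMC through a recursion for a squared error, combined with an argument over short windows of time.

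SRRW uses the same running average, and our analysis has a similar shape. Their window argument freezes the kernel and waits for mixing, which is impossible for large $\alpha$. Ours rests on a pathwise statement that resembles their premise: *if the population estimate is inaccurate anywhere, the agent often sees an imbalance in its own neighborhood.*

For example, a walker on a ring compares the counters on its two sides. If one arc has been visited too often, some node has very unequal neighbors, but the walker feels this only when it stands there. We prove that avoiding that node does not help, since doing so creates new imbalances along the walker's own route.

**Contributions.**

- We bound the uniform relative error of SRRW by $O((\alpha t)^{-1/2}+t^{-1})$ for all $\alpha>0$ and all $t$, with Gaussian tails, polynomial constants and no stability assumption (Theorem 1).
- We show that the asymptotic variance formula gives the root mean squared error up to $O(1/t)$, uniformly over $\alpha\ge1$ (Theorem 2). To our knowledge, these are the first finite-time guarantees for SRRW.
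- We derive a finite-time bound for token SGD and a polynomial cover time for the least-visited-neighbor rule on regular graphs (Section 6).

**Related work.** SRRW was applied to stochastic optimization in [3], and a variant that modifies the target instead of the kernel appears in [4]. Both analyses are asymptotic at fixed $\alpha$, so their errors have order $t^{-1/2}$ at best. The Wang–Landau algorithm also penalizes visits, through a Metropolis step [12].

Errors near $1/t$ are known for other mechanisms. Herding [9] optimizes over the whole state space at each step. Rotor walks [8] schedule the transitions out of each node. Ding and Anantharam [10] obtain the almost sure rate $\sqrt{\log t}/t$ by penalizing overused transitions. The last two methods balance the exits from each node separately. In SRRW, each node counter is shared by all its neighbors, so the nodes do not decouple.

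The true self-avoiding walk with node counters was introduced in [5]. Its continuous-time relatives have explicit invariant measures built from a gradient energy [6, 7], and our energy is borrowed from that work. We do not use an invariant measure. We also use exponential drift bounds [15], Poisson equations [13], and the principle that SGD is controlled by partial sums of gradient errors [14].

## 2 Preliminaries

### 2.1 Base Chain

Let $P$ be a transition matrix on $n\ge2$ nodes. We call $j$ a *neighbor* of $i$, written $j\sim i$, if $P(i,j)>0$. Self-loops are allowed but not required.

**Assumption 1 (Reversible chain).** $P$ is irreducible and $\mu(i)P(i,j)=\mu(j)P(j,i)$ for a probability distribution $\mu$.

This assumption holds throughout. We measure the size of the chain by

$$N=\max\Big\{\max_i\frac1{\mu(i)},\ \max_{i\sim j}\frac1{P(i,j)}\Big\}\ \ge n .$$

For the simple random walk on any connected graph, $N\le n^2$.

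Write $\mu(f)=\sum_i\mu(i)f(i)$, $\langle f,g\rangle=\mu(fg)$ and $\operatorname{osc}f=\max f-\min f$. Variance and covariance under $P(i,\cdot)$ are $\operatorname{Var}_i$ and $\operatorname{Cov}_i$. For a random variable or vector, $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The letters $C,c$ denote universal constants that may change between statements.

### 2.2 Asymptotic Variance of SRRW

Let $\varphi_1,\dots,\varphi_{n-1}$ be orthonormal mean-zero eigenfunctions of $P$, with eigenvalues $\lambda_k$. Let $\gamma=1-\max_k\lambda_k$. For aperiodic $P$, the central limit theorem of [1] assigns to $\sqrt t\,(x_t(f)-\mu(f))$ the variance

$$\sigma_\alpha^2(f)=\sum_k\frac{1+\lambda_k}{1-\lambda_k}\cdot\frac{\langle f,\varphi_k\rangle^2}{1+2\alpha(1+\lambda_k)}\ \le\ \frac{\operatorname{Var}_\mu f}{2\alpha\gamma}.\tag{2}$$

Our proofs use (2) only as a definition.

## 3 Online Stochastic Updates

**Population estimate.** Fix any node $X_0$ and any positive probability vector $x_0$. As in [1, 2], the walker updates

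$$x_{t+1}=x_t+\frac1{t+2}\,(\delta_{X_{t+1}}-x_t).\tag{3}$$

We work with the *heights* $y_t=(t+1)x_t/\mu$. A visit to $j$ raises its height by $1/\mu(j)\le N$ and leaves the others unchanged. Also $\mu(y_t)=t+1$ and $0<y_t\le N(t+1)$. Define the global and local imbalances

$$H_t=\operatorname{osc}y_t,\qquad \rho_t=\max_{j,j'\sim X_t}\big(y_t(j)-y_t(j')\big).$$

The walker sees only $\rho_t$. We need to bound $H_t$, since $\max_j|x_t(j)/\mu(j)-1|\le H_t/(t+1)$.

**Energy update.** Our squared error is

$$W_t=\tfrac12\langle y_t,(I-P)y_t\rangle+Py_t(X_t)-(t+1).$$

Let $j=X_{t+1}$. By reversibility, the first term increases by $y_t(j)-Py_t(j)+\frac{1-P(j,j)}{2\mu(j)}$. Moreover, $Py_{t+1}(j)=Py_t(j)+P(j,j)/\mu(j)$. Hence

$$W_{t+1}-W_t=y_t(j)-Py_t(X_t)+\frac{1+P(j,j)}{2\mu(j)}-1\ \le\ y_t(X_{t+1})-Py_t(X_t)+N.\tag{4}$$

Thus each step supplies a bounded amount of energy, and a move to a lower-than-average neighbor removes energy.

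## 4 Self-Repellent Methods

### 4.1 Three Repellence Rules

We analyze three existing types of rule together.

> **Algorithm 1: Self-repellent sampling**
>
> **Input:** $P,\mu,X_0,x_0$ and an option.
>
> For $t=0,1,\dots$, choose $X_{t+1}=j\sim X_t$ as below, then apply (3).
>
> - `polynomial`: with probability proportional to $P(X_t,j)\,y_t(j)^{-\alpha_t}$.
> - `exponential`: with probability proportional to $P(X_t,j)\,e^{-\beta y_t(j)}$.
> - `greedy`: any neighbor of minimal height.

SRRW is the polynomial option with $\alpha_t\equiv\alpha$. The exponential option is the true self-avoiding walk, weighted by $P$ and $\mu$.

**Definition 1 (Repellent walk).** A walk is *$\beta$-repellent up to time $T$* if, for all $t<T$, we have $X_{t+1}\sim X_t$ and

$$\mathbb E\big[u(y_t(X_{t+1}))\mid\mathcal F_t\big]\le\frac{\sum_jP(X_t,j)e^{-\beta y_t(j)}u(y_t(j))}{\sum_jP(X_t,j)e^{-\beta y_t(j)}}\quad\text{for every nondecreasing }u.$$

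### 4.2 Comparison of the Rules

The function $y\mapsto y^{-\alpha_t}e^{\beta y}$ is nonincreasing on $(0,N(t+1)]$ when $\beta\le\alpha_t/(N(t+1))$. By Lemma 4 in Appendix A, the polynomial option satisfies the inequality of Definition 1 at time $t$ for such $\beta$. The other two options satisfy it directly. The last column below follows from Theorem 1, for a fixed chain and confidence level.

| Rule | Repellence up to time $T$ | Error at time $T$ |
|---|---|---|
| Polynomial, $\alpha_t\equiv\alpha$ | $\alpha/(NT)$ | $O((\alpha T)^{-1/2}+T^{-1})$ |
| Polynomial, $\alpha_t=t+1$ | $1/N$ | $O(T^{-1})$ |
| Exponential, fixed $\beta$ | $\beta$ | $O(T^{-1})$ |
| Greedy | every $\beta$ | $O(T^{-1})$ |

## 5 Sample Complexity Analysis

The first lemma says that a local imbalance removes energy. For $\omega>0$, define

$$\Lambda_t=\log\sum_jP(X_t,j)\,e^{-\omega(y_t(j)-Py_t(X_t))}.$$

**Lemma 1 (Dissipation).** Suppose the walk is $\beta$-repellent up to time $T$, and $0<\omega\le\beta$. Then $\Lambda_t\ge0$, and

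$$M_t=\exp\Big(\omega W_t+\sum_{s<t}(\Lambda_s-\omega N)\Big),\qquad t\le T,$$

is a supermartingale. If $\rho_t\ge g>0$ and $\omega g\le2$, then $\Lambda_t\ge\omega^2g^2/(16N)$.

The second lemma is the main new step. It is deterministic and holds however the walker chooses among its neighbors.

**Lemma 2 (A single walker observes the population).** Let $B\ge1$ be an integer and $\tau=8BN^3$. Consider any path with $X_{t+1}\sim X_t$ for all $t$. If fewer than $B$ times $t\in(s,s+\tau]$ have $\rho_t>BN$, then $H_{s+\tau}\le2\tau$.

For a suitable $B$, every window is therefore of one of two kinds. Either it ends with a small global error, or its dissipation is at least twice its energy supply. This gives our first theorem.

**Theorem 1 (Sample complexity of repellent walks).** Suppose the walk is $\beta$-repellent up to time $T\ge1$, with $\beta>0$. Let $\omega=\min\{\beta,(81N^5)^{-1}\}$. Then

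$$\mathbb E\exp\Big(\frac{\omega H_T^2}{4N^3}\Big)\le e^{CN^9}.\tag{5}$$

In particular, SRRW with any $\alpha>0$ satisfies, with probability at least $1-\delta$,

$$\max_j\Big|\frac{x_T(j)}{\mu(j)}-1\Big|\le C\sqrt{N^9+\log(1/\delta)}\,\Big(\frac{N^2}{\sqrt{\alpha T}}+\frac{N^4}{T}\Big).$$

Accuracy $\epsilon$ thus needs at most $\operatorname{poly}(N,\log\delta^{-1})\,(\alpha^{-1}\epsilon^{-2}+\epsilon^{-1})$ steps. Taking $\delta=T^{-2}$ and applying the Borel–Cantelli lemma shows that SRRW converges almost surely without restarts. In the same way, the other three rules in the table have error $O(\sqrt{\log T}/T)$ almost surely.

Theorem 1 controls the nonlinear terms well enough to identify the exact leading constant. Let $t_0=\lceil2\alpha\rceil$. For $t>t_0$, set

$$w_{k,s}=\prod_{u=s+1}^{t-1}\Big(1-\frac{\alpha(1+\lambda_k)}{u+1}\Big),\qquad \xi_{k,s+1}=\frac{\varphi_k(X_{s+1})-\mathbb E[\varphi_k(X_{s+1})\mid\mathcal F_s]}{1-\lambda_k}.$$

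**Lemma 3 (Linearization).** Suppose $P$ is aperiodic. For SRRW with $\alpha\ge1$, every $t>t_0$ and every $k$,

$$\Big\|\langle\varphi_k,y_t\rangle-\sum_{s=t_0}^{t-1}w_{k,s}\,\xi_{k,s+1}\Big\|_2\le N^c .$$

**Theorem 2 (Exact finite-time error of SRRW).** Suppose $P$ is aperiodic. For every $\alpha\ge1$, $t\ge0$, initialization $(X_0,x_0)$ and function $f$,

$$\left|\ \|x_t(f)-\mu(f)\|_2-\frac{\sigma_\alpha(f)}{\sqrt{t+1}}\ \right|\ \le\ \frac{N^c\sqrt{\operatorname{Var}_\mu f}}{t+1},$$

where $c$ is a universal constant.

**Remark (Optimality).** The bound is two-sided, so its leading term cannot be improved. The order $1/t$ is also unavoidable. Take $f=\mathbf 1_j-\mu(j)$. The quantity $(t+1)x_t(f)$ changes by at least $1/N$ at every step. On any path, its absolute value is therefore at least $1/(2N)$ at one of any two consecutive times.

## 6 Applications

**Token stochastic gradient descent.** Node $j$ holds a twice continuously differentiable loss $F_j$ on $\mathbb R^d$, with $\nu I\preceq\nabla^2F_j\preceq LI$ and $\nu>0$. Let $\theta^*$ minimize $\sum_j\mu(j)F_j$. Put $\kappa=L/\nu$ and $\varsigma^2=\sum_j\mu(j)|\nabla F_j(\theta^*)|^2$. The token runs

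$$\theta_{t+1}=\theta_t-\eta_t\nabla F_{X_{t+1}}(\theta_t),\qquad\eta_t=\frac2{\nu(t+2\kappa)}.$$

This is the method of [3], with the model and the population estimate updated on the same timescale.

**Corollary 1.** Suppose $P$ is aperiodic. For SRRW with $\alpha\ge1$ and every $T\ge1$,

$$\|\theta_T-\theta^*\|_2\le\frac{4\kappa^2|\theta_0-\theta^*|}{T^2}+\frac{8\kappa\varsigma}{\nu}\Big(\frac1{\sqrt{\alpha\gamma T}}+\frac{N^c}T\Big).$$

With $\alpha=T$, the mean squared error is $O(T^{-2})$. Independent sampling generally gives order $T^{-1}$ for the same iteration. No gradients are stored at the nodes.

**Covering a network.** *Node counting* moves to a least visited neighbor, with arbitrary tie-breaking. Its superpolynomial behavior on trees [11] cannot occur on regular graphs.

**Corollary 2.** Consider a connected graph that is regular, or in which every edge belongs to a perfect matching. Node counting visits every node in every interval of $n^c$ steps.

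*Proof.* In the first case, let $P$ be the simple random walk. In the second, choose a perfect matching through each edge and average their permutation matrices. Then $P$ is symmetric, its support is the edge set, $\mu$ is uniform, and $N\le n^2$. With $x_0=\mu$, node counting is the greedy option.

Any single trajectory is a deterministic greedy walk, so (5) gives $H_t\le CN^{17/2}$ for all $t$. Each height therefore increases by at least $\ell-2CN^{17/2}$ over $\ell$ steps. ∎

## 7 Conclusion

One walker with one counter per node realizes the asymptotic variance of SRRW at every finite time, up to an $O(1/t)$ remainder that is uniform in $\alpha\ge1$. Letting the repellence grow with time improves the Monte Carlo order $t^{-1/2}$ to $t^{-1}$.

The powers of $N$ in our bounds are large and have not been optimized. We therefore do not claim an advantage over the base chain on short horizons. The best dependence on the graph, and the case of nonreversible base chains, are not settled here.

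## References

1. V. Doshi, J. Hu, D. Y. Eun. Self-repellent random walks on general graphs: Achieving minimal sampling variance via nonlinear Markov chains. ICML, 2023. arXiv:2305.05097.
2. C. Zhang, X. Chen, X. Di. A single online agent can efficiently learn mean field games. arXiv:2405.03718, 2024.
3. J. Hu, V. Doshi, D. Y. Eun. Accelerating distributed stochastic optimization via self-repellent random walks. ICLR, 2024.
4. J. Hu, Y.-T. Ma, D. Y. Eun. Beyond self-repellent kernels: History-driven target towards efficient nonlinear MCMC on general graphs. ICML, 2025.
5. D. Amit, G. Parisi, L. Peliti. Asymptotic behavior of the "true" self-avoiding walk. *Phys. Rev. B*, 1983.
6. I. Horváth, B. Tóth, B. Vető. Diffusive limits for "true" (or myopic) self-avoiding random walks and self-repellent Brownian polymers in $d\ge3$. *Probab. Theory Relat. Fields*, 2012.
7. M. Benaïm, C.-E. Gauthier. Self-repelling diffusions on a Riemannian manifold. *Probab. Theory Relat. Fields*, 2017.
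8. A. Holroyd, J. Propp. Rotor walks and Markov chains. *Algorithmic Probability and Combinatorics*, 2010.
9. M. Welling. Herding dynamical weights to learn. ICML, 2009.
10. Q. Ding, V. Anantharam. True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. Preprint, 2026 (cited from memory).
11. S. Koenig, B. Szymanski, Y. Liu. Efficient and inefficient ant coverage methods. *Ann. Math. Artif. Intell.*, 2001.
12. P. Jacob, R. Ryder. The Wang–Landau algorithm reaches the flat histogram criterion in finite time. *Ann. Appl. Probab.*, 2014.
13. A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
14. Y. Lu, S. Y. Meng, C. De Sa. A general analysis of example-selection for stochastic gradient descent. ICLR, 2022.
15. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

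# Appendix

## A Preliminary Lemmas

**Lemma 4 (Tilting).** Let $q$ be a distribution on the nodes, and let $q'(j)\propto q(j)\psi(y(j))$ with $\psi$ positive and nonincreasing. Then $q'(u\circ y)\le q(u\circ y)$ for every nondecreasing $u$. In particular, a $\beta$-repellent walk is $\omega$-repellent for all $\omega\le\beta$.

*Proof.* The difference of the two means is $\operatorname{Cov}_q(u\circ y,\psi\circ y)/q(\psi\circ y)$. The covariance of oppositely monotone functions is nonpositive. For the last claim, take $\psi(y)=e^{-(\beta-\omega)y}$. ∎

Call two nodes *siblings* if they have a common neighbor. If $P$ is aperiodic, any two nodes are joined by a walk of even length, so the sibling graph is connected. Otherwise the graph of $P$ is bipartite, and the components of the sibling graph are its two sides.

**Lemma 5 (Energy and oscillation).** We have

$$\frac{H_t^2}{4N^3}-N^3\le W_t\le\frac{H_t^2}4+H_t .$$

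If $P$ is aperiodic, then $1-\lambda_k^2\ge N^{-4}$ for all $k$.

*Proof.* For any $f$,

$$\frac{(\operatorname{osc}f)^2}{N^3}\le\langle f,(I-P)f\rangle=\frac12\sum_{i,j}\mu(i)P(i,j)(f(i)-f(j))^2\le\frac{(\operatorname{osc}f)^2}2.$$

The left inequality is Cauchy–Schwarz along a simple path from a maximizer to a minimizer. This path has fewer than $N$ edges, each with $\mu(i)P(i,j)\ge N^{-2}$. The bounds on $W_t$ now follow from

$$|Py_t(X_t)-(t+1)|\le H_t\le H_t^2/(4N^3)+N^3.$$

If $P$ is aperiodic, some node $i$ has two neighbors whose $f$-values differ by at least $\operatorname{osc}f/N$. One of these values differs from $Pf(i)$ by at least half that amount. Hence

$$\langle f,(I-P^2)f\rangle=\sum_i\mu(i)\operatorname{Var}_if\ge\frac{(\operatorname{osc}f)^2}{4N^4}\ge\frac{\operatorname{Var}_\mu f}{N^4}.$$

Take $f=\varphi_k$. ∎

## B Analysis for General Repellent Walks

### B.1 Proof of Lemma 1

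By Lemma 4, the walk is $\omega$-repellent. Definition 1 with $u(y)=e^{\omega y}$ gives

$$\mathbb E\big[e^{\omega(y_t(X_{t+1})-Py_t(X_t))}\mid\mathcal F_t\big]\le e^{-\Lambda_t}.$$

Together with (4), this shows that $M_t$ is a supermartingale.

Let $z_j=\omega(y_t(j)-Py_t(X_t))$ and $\chi(z)=e^{-z}-1+z\ge0$. The $z_j$ have mean zero under $P(X_t,\cdot)$, so

$$e^{\Lambda_t}=1+\sum_jP(X_t,j)\chi(z_j)\ge1 .$$

If $\rho_t\ge g$, some neighbor has $|z_j|\ge\omega g/2$. The function $\chi$ increases away from zero on each side, and $\chi(z)\ge z^2/3$ for $|z|\le1$. When $\omega g\le2$, this gives $e^{\Lambda_t}\ge1+\omega^2g^2/(12N)$. Finally, $\log(1+z)\ge3z/4$ on $[0,1/3]$. ∎

### B.2 Proof of Lemma 2

Call a time $t$ *rough* if $\rho_t>BN$, and *smooth* otherwise. Call an interval *calm* if it contains fewer than $B$ rough times. Subintervals of a calm interval are calm.

The *rise* of node $k$ over $(u,v]$ is $y_v(k)-y_u(k)$. It equals the number of visits to $k$ in that interval divided by $\mu(k)$. Put $m=4BN^2$, so that $\tau=2mN$.

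**Step 1.** *If $k$ rises by at least $m$ over a calm interval, then $k$ and each of its neighbors are visited at a smooth time in that interval.*

Node $k$ has at least $m\mu(k)-B+1\ge2$ smooth visits. Let $u$ and $v$ be the first and last of them. At least $m\mu(k)-B$ visits to $k$ occur in $[u,v)$. Each is followed by a visit to a neighbor of $k$ at a time in $(u,v]$. Thus

$$\sum_{j\sim k}\mu(j)\big(y_v(j)-y_u(j)\big)\ge m\mu(k)-B\ge\mu(k)(m-BN).$$

Reversibility gives

$$\sum_{j\sim k}\mu(j)=\sum_{j\sim k}\frac{\mu(k)P(k,j)}{P(j,k)}\le N\mu(k).$$

So some neighbor of $k$ rises by at least $m/N-B\ge3BN$ over $(u,v]$.

At both $u$ and $v$, the heights of all neighbors of $k$ are within $BN$ of each other. Every neighbor therefore rises by at least $BN$. It receives at least $B$ visits, and one of these is smooth.

**Step 2.** *Over a calm interval, the rises of two siblings differ by at most $3m$.*

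Let the interval be $(p,q]$, let $\Delta=y_q-y_p$, and let $k,k'\sim l$. We show that $\Delta(k')\ge\Delta(k)-3m$. Since rises are nonnegative, we may assume $\Delta(k)\ge3m$.

Let $r_1$ be the first time in $[p,q]$ with $y_{r_1}(k)\ge y_p(k)+m$. Let $r_2$ be the last time in $[p,q]$ with $y_{r_2}(k)\le y_q(k)-m$. Heights change by at most $N$ per step, so

$$y_{r_1}(k)\le y_p(k)+m+N,\qquad y_{r_2}(k)\ge y_q(k)-m-N.$$

By Step 1, node $l$ has smooth visits at times $u\in(p,r_1]$ and $v\in(r_2,q]$. At these times the heights of $k$ and $k'$ are within $BN$. Since heights never decrease,

$$\begin{aligned}\Delta(k')&\ge y_v(k')-y_u(k')\ge y_v(k)-y_u(k)-2BN\\&\ge\Delta(k)-2(m+N)-2BN\ge\Delta(k)-3m.\end{aligned}$$

**Step 3.** *Every node has a smooth visit in the calm window $(s,s+\tau]$.*

The $\mu$-average of the rises is $\tau$, so some node $k_0$ rises by at least $\tau$. Any node at even distance from $k_0$ is reached from it in at most $N/2$ sibling steps. By Step 2, that node rises by at least $2mN-3mN/2\ge m$. Every node is either such a node or a neighbor of one, so Step 1 applies.

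**Step 4.** *Conclusion.*

Let $t=s+\tau$ and $k,k'\sim l$. At a smooth visit to $l$ in the window, the heights of $k$ and $k'$ differ by at most $BN$. Step 2, applied to the rest of the window, gives

$$|y_t(k)-y_t(k')|\le BN+3m\le4m.$$

If the sibling graph is connected, then $H_t\le4m(n-1)\le2\tau$.

Otherwise the graph is bipartite and each side has $\mu$-mass $1/2$. The walk alternates between the sides, so their masses under $(t+1)x_t$ differ by at most $2$. Their $\mu$-averaged heights then differ by at most $4$. Hence $H_t\le4m(n-2)+4\le2\tau$. ∎

### B.3 Proof of Theorem 1

Choose

$$B=\lceil16N^{3/2}\omega^{-1/2}\rceil\le17N^{3/2}\omega^{-1/2},\qquad\tau=8BN^3.$$

Then $\omega BN\le17/9<2$, $\omega B^2\ge256N^3$ and $\omega\tau^2\le CN^9$. There are two cases for a window of length $\tau$.

- If it is calm, Lemmas 2 and 5 give $W\le\tau^2+2\tau\le2\tau^2$ at its right endpoint.
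- If it is not calm, Lemma 1 with $g=BN$ shows that the sum of $\Lambda_t$ over the window is at least
$$B\cdot\frac{\omega^2B^2N^2}{16N}\ge16\,\omega BN^4=2\omega N\tau.$$

Let $J$ be the smallest multiple of $\tau$ with $\omega NJ\ge1$, and put $A=\exp(2\omega\tau^2+\omega NJ)$. Since $\omega NJ\le1+\omega N\tau\le1+\omega\tau^2$, we have $\log A\le CN^9$.

Because $\Lambda_t\ge0$, the process $e^{\omega(W_t-Nt)}$ is also a supermartingale. Since $H_0\le N\le2\tau$, we have $W_0\le2\tau^2$. Therefore $\mathbb Ee^{\omega W_r}\le A$ for $r\le\min\{J,T\}$.

Now fix $1\le r\le T-J$ and split $\{r,\dots,r+J-1\}$ into consecutive windows of length $\tau$. Let $E$ be the event that none of them is calm. On $E$, the sum of $\Lambda_t$ over these times is at least $2\omega NJ$. Hence

$$\mathbb E\big[e^{\omega W_{r+J}}\mathbf 1_E\big]\le e^{-\omega NJ}\,\mathbb E\Big[e^{\omega W_r}\frac{M_{r+J}}{M_r}\Big]\le e^{-1}\,\mathbb Ee^{\omega W_r}.$$

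On $E^c$, let $\sigma$ be the right endpoint of the first calm window. The event $\{\sigma=s\}$ belongs to $\mathcal F_s$, and on it

$$\mathbb E[e^{\omega W_{r+J}}\mid\mathcal F_s]\le e^{\omega W_s+\omega NJ}\le A.$$

Adding the two contributions gives

$$\mathbb Ee^{\omega W_{r+J}}\le e^{-1}\,\mathbb Ee^{\omega W_r}+A.$$

By induction, $\mathbb Ee^{\omega W_t}\le2A$ for all $t\le T$. The lower bound in Lemma 5 yields (5).

By Markov's inequality, with probability at least $1-\delta$,

$$H_T^2\le4N^3\,(\beta^{-1}+81N^5)\,\big(CN^9+\log(1/\delta)\big).$$

For SRRW, substitute $\beta=\alpha/(NT)$, take square roots and divide by $T+1$. ∎

## C Analysis for SRRW

In this section, $U\lesssim V$ means $U\le N^cV$ for a universal $c$. Since $N\ge2$, this notation absorbs universal constants and sums over $k$. It never hides dependence on $\alpha$ or $t$.

Let $K_t$ be the kernel (1) and $b_t=\alpha/(t+1)$. For $t\ge t_0$, we have $b_t\le1/2$. Theorem 1 and $H_0\le N$ give

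$$\|H_t\|_4\lesssim(1+t/\alpha)^{1/2}\quad\text{for all }t,\qquad \|H_t\|_4\lesssim b_t^{-1/2}\quad\text{for }t\ge t_0.\tag{6}$$

By Lemma 5, $(1\pm\lambda_k)^{-1}\lesssim1$. Also $\|f\|_\infty\le\sqrt N\,\langle f,f\rangle^{1/2}$ for all $f$. Hence $\|\varphi_k\|_\infty\lesssim1$, and $\|(I-P)^{-1}f\|_\infty\lesssim\|f\|_\infty$ on mean-zero functions.

**Lemma 6 (Kernel expansion).** For $\alpha\ge1$, every function $g$ and every node $i$,

$$\begin{aligned}|K_tg(i)-Pg(i)|&\le Cb_tH_t\|g\|_\infty,\\|K_tg(i)-Pg(i)+b_t\operatorname{Cov}_i(g,y_t)|&\le Cb_t^2H_t^2\|g\|_\infty .\end{aligned}$$

*Proof.* We have $|\operatorname{Cov}_i(g,y_t)|\le H_t\|g\|_\infty$, so both claims are immediate if $b_tH_t\ge1/2$.

Otherwise, let $e_t=y_t-(t+1)$, so that $|e_t|\le H_t\le(t+1)/(2\alpha)$. The weights in (1) are $(1+e_t(j)/(t+1))^{-\alpha}$, and they are at least $e^{-1/2}$. The second derivative of $(1+z)^{-\alpha}$ is at most $16\alpha^2$ for $|z|\le1/(2\alpha)$. So the weights equal $1-b_te_t(j)+O(b_t^2H_t^2)$. Normalizing gives the second claim, which implies the first. ∎

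### C.1 Proof of Lemma 3

Fix $k$ and omit it from the notation. Let $S_s=\langle\varphi,y_s\rangle$ and $g=\varphi/(1-\lambda)$. Then $|S_s|\le H_s$ and

$$S_{s+1}-S_s=\varphi(X_{s+1})=(g-Pg)(X_{s+1}).$$

Define $c_s(i)=\operatorname{Cov}_i(g,y_s)$. By reversibility,

$$\mu(c_s)=\langle(I-P^2)g,y_s\rangle=(1+\lambda)S_s.$$

Let $h_s$ be the mean-zero solution of $(I-P)h_s=c_s-\mu(c_s)$. It is linear in $y_s$ and vanishes when $y_s$ is constant. Thus $\|h_s\|_\infty\lesssim H_s$ and $\|h_{s+1}-h_s\|_\infty\lesssim1$.

For $s\ge t_0$, set

$$U_s=S_s+Pg(X_s)-b_sh_s(X_s),\qquad\text{so that}\qquad|U_s-S_s|\lesssim1+b_sH_s.$$

Its increment is

$$\begin{aligned}U_{s+1}-U_s={}&\big[g(X_{s+1})-Pg(X_s)\big]-b_s\big[h_s(X_{s+1})-h_s(X_s)\big]\\&-(b_{s+1}h_{s+1}-b_sh_s)(X_{s+1}).\end{aligned}$$

The last term has absolute value $\lesssim b_s+b_sH_s/(s+2)\lesssim b_s$, since $H_s\le N(s+1)$. By Lemma 6, up to an error $\lesssim b_s^2H_s^2$, the conditional mean of the first line is

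$$-b_sc_s(X_s)+b_s\big(c_s(X_s)-\mu(c_s)\big)=-b_s(1+\lambda)S_s .$$

Replacing $S_s$ by $U_s$ in this expression costs $\lesssim b_s+b_s^2H_s^2$. Therefore

$$U_{s+1}=\big(1-(1+\lambda)b_s\big)U_s+\xi_{s+1}+\zeta_{s+1}+r_{s+1},$$

where $\zeta_{s+1}=-b_s\big(h_s(X_{s+1})-K_sh_s(X_s)\big)$ is a martingale difference and $|r_{s+1}|\lesssim b_s+b_s^2H_s^2$. By (6),

$$\|\zeta_{s+1}\|_2^2\lesssim b_s,\qquad\|r_{s+1}\|_2\lesssim b_s.$$

Unrolling the recursion gives

$$U_t=w_{t_0-1}U_{t_0}+\sum_{s=t_0}^{t-1}w_s(\xi_{s+1}+\zeta_{s+1}+r_{s+1}).$$

The weights lie in $(0,1]$ and satisfy $w_s-w_{s-1}=(1+\lambda)b_sw_s$. They are therefore nondecreasing, and

$$\sum_{s=t_0}^{t-1}b_sw_s\le\frac1{1+\lambda}\lesssim1.\tag{7}$$

Orthogonality of martingale differences and (7) give $\|\sum_sw_s\zeta_{s+1}\|_2\lesssim1$. The triangle inequality and (7) give $\|\sum_sw_sr_{s+1}\|_2\lesssim1$. Finally, (6) gives $\|U_{t_0}\|_2\lesssim1$ and $\|U_t-S_t\|_2\lesssim1$. ∎

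### C.2 Proof of Theorem 2

The claim is trivial for constant $f$, so normalize to $\mu(f)=0$ and $\operatorname{Var}_\mu f=1$. Put $f_k=\langle f,\varphi_k\rangle$ and $V=(t+1)\sigma_\alpha^2(f)$. Since $(t+1)x_t(f)=\langle f,y_t\rangle$, we must show

$$\big|\,\|\langle f,y_t\rangle\|_2-\sqrt V\,\big|\lesssim1.$$

By (2), Lemma 5 and $\alpha\ge1$,

$$b_t^{-1}\lesssim V\lesssim b_t^{-1}.\tag{8}$$

If $t\le t_0$, both $\|\langle f,y_t\rangle\|_2$ and $\sqrt V$ are $\lesssim1$, by (6) and (8). Assume now that $t>t_0$. All sums over $s$ below run from $t_0$ to $t-1$.

Define the deterministic functions $G_s=\sum_kf_kw_{k,s}\varphi_k/(1-\lambda_k)$, and let

$$Z=\sum_s\big(G_s(X_{s+1})-K_sG_s(X_s)\big).$$

Lemma 3 gives $\|\langle f,y_t\rangle-Z\|_2\lesssim1$. We evaluate

$$\mathbb EZ^2=\sum_s\mathbb E\operatorname{Var}_{K_s(X_s,\cdot)}G_s$$

in three steps. By (6), $\mathbb EH_s\lesssim b_t^{-1/2}$ for all $s\le t$.

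*Replacing the kernel.* Let $v_s(i)=\operatorname{Var}_iG_s$. We have $\|G_s\|_\infty^2\lesssim\sum_kw_{k,s}$. Lemma 6 and (7) give

$$\Big|\mathbb EZ^2-\sum_s\mathbb Ev_s(X_s)\Big|\lesssim\sum_sb_s\|G_s\|_\infty^2\,\mathbb EH_s\lesssim b_t^{-1/2}.$$

*Replacing the walker by the population.* With $e_s=y_s-(s+1)$,

$$v_s(X_s)-\mu(v_s)=\langle v_s,e_s-e_{s-1}\rangle.$$

Each sequence $w_{k,s}$ is monotone and lies in $(0,1]$. Hence, in the supremum norm, the sequence $v_s$ has both size and total variation $\lesssim1$. Summation by parts and $|e_s|\le H_s$ give

$$\Big|\sum_s\big(\mathbb Ev_s(X_s)-\mu(v_s)\big)\Big|\lesssim\max_{s\le t}\mathbb EH_s\lesssim b_t^{-1/2}.$$

*Summing the weights.* We have

$$\mu(v_s)=\langle G_s,(I-P^2)G_s\rangle=\sum_kf_k^2w_{k,s}^2\,\frac{1+\lambda_k}{1-\lambda_k}.$$

Fix $k$ and put $a=\alpha(1+\lambda_k)$. As a function of the final time, $q_t=\sum_sw_{k,s}^2$ satisfies $q_{t_0}=0$ and $q_{t+1}=(1-\frac a{t+1})^2q_t+1$. Thus $d_t=q_t-\frac{t+1}{1+2a}$ satisfies

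$$d_{t+1}=\Big(1-\frac a{t+1}\Big)^2d_t+\frac a{t+1}\cdot\frac a{1+2a}.$$

Since $0<a/(t+1)<1$, induction gives $|d_t|\le\max\{|d_{t_0}|,1/2\}\lesssim1$. Comparing with (2), we obtain $|\sum_s\mu(v_s)-V|\lesssim1$.

The three steps give $|\mathbb EZ^2-V|\lesssim b_t^{-1/2}$. By (8),

$$\big|\,\|Z\|_2-\sqrt V\,\big|\le\frac{|\mathbb EZ^2-V|}{\sqrt V}\lesssim1 .$$

The triangle inequality completes the proof. ∎

## D Analysis for Token SGD

*Proof of Corollary 1.* Let $D_t=\sum_{s=1}^t\nabla F_{X_s}(\theta^*)$ and $D^*=\max_{t\le T}\|D_t\|_2$. The vector function $f(j)=\nabla F_j(\theta^*)$ has $\mu(f)=0$, and $D_t=(t+1)x_t(f)-x_0(f)$. Also $|x_0(f)|\le\sqrt N\varsigma$. Apply Theorem 2 to each coordinate, and use (2) and Minkowski's inequality. This gives

$$D^*\le\varsigma\Big(\sqrt{T/(\alpha\gamma)}+N^c\Big).\tag{9}$$

Write $\nabla F_{X_{t+1}}(\theta_t)=\nabla F_{X_{t+1}}(\theta^*)+A_t(\theta_t-\theta^*)$, where the averaged Hessian satisfies $\nu I\preceq A_t\preceq LI$. Then $z_t=\theta_t-\theta^*+\eta_tD_t$ obeys

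$$z_{t+1}=(I-\eta_tA_t)z_t+\eta_t^2A_tD_t-(\eta_t-\eta_{t+1})D_{t+1}.$$

We have $\eta_t\le1/L$ and $0\le\eta_t-\eta_{t+1}\le\nu\eta_t^2/2$. For $t<T$ and $u=t+2\kappa$, it follows that

$$\|z_{t+1}\|_2\le\Big(1-\frac2u\Big)\|z_t\|_2+\frac{6\kappa D^*}{\nu u^2}.$$

Multiplying by $u(u-1)$ and telescoping gives

$$T^2\|z_T\|_2\le4\kappa^2|\theta_0-\theta^*|+6\kappa TD^*/\nu.$$

Finally, $\|\theta_T-\theta^*\|_2\le\|z_T\|_2+2D^*/(\nu T)$. Substituting (9) proves the claim. ∎
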